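# A Pseudo-Polynomial Local Optimization Method for the Minimum Maximal Flow Problem in Acyclic Networks

Claude

*Autonomous unpublished manuscript*

**Abstract:** Shi and Yamamoto cast the $\mathcal{NP}$-hard minimum maximal flow problem as a concave minimization and solved it by global methods. We ask how hard its local minima are. In acyclic networks with unit capacities, deciding whether a given maximal flow is a local minimizer is co$\mathcal{NP}$-complete, and yet a local minimizer, possibly fractional, can be found in polynomial time. For integer capacities our algorithm is pseudo-polynomial, and the search is not $\mathcal{NP}$-hard unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$. This depends on the objective being exactly the flow value. If any fixed positive rational multiple of the sum of the edge flows is added, finding a local minimizer becomes $\mathcal{NP}$-hard for unit capacities and $\mathrm{FP}^{\mathcal{NP}}$-complete for capacities written in binary.

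**Key words:** maximal flows, local minimum, concave minimization, computational complexity, matching

## 1 Introduction

Let $G(V,E,\partial^+,\partial^-)$ be an acyclic directed graph with $m$ edges, where the edge $e$ leads from $\partial^+e$ to $\partial^-e$. Parallel edges are allowed. A network $N(G,s,t,c)$ has positive integer capacities $c$ and contains a directed path from $s$ to $t$. These assumptions hold everywhere below.

We write $\Xi$ for the set of $s$-$t$ flows $\xi$ with $0\le\xi\le c$, and $\|\xi\|$ for the value of $\xi$. The componentwise maximal elements of $\Xi$ are the *maximal flows*, and they form the set $\Xi_{\max}$. The minimum maximal flow problem, which goes back to Iri [4], is

$$P:\qquad \gamma^*=\min\{\|\xi\|\mid \xi\in\Xi_{\max}\}.$$

Shi and Yamamoto [14] proved that $P$ is $\mathcal{NP}$-hard. They introduced lower bounds $l$, together with

$$L=\{l\ge0\mid l\le\xi\text{ for some }\xi\in\Xi\},\qquad \gamma(l)=\max\{\|\xi\|\mid l\le\xi\in\Xi\}.$$

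They showed that $\gamma$ is concave and has minimum $\gamma^*$ on each of $L$, $\Xi$ and $\Xi_{\max}$, and they gave two global algorithms.

Is a local minimum easier to obtain? By a *local minimizer* we mean a feasible point that is no worse than every feasible point in some neighborhood of it. Later methods for $P$ use local procedures, such as a search over adjacent vertices [15] and d.c. iterations [9]. We know of no complexity result on the local minimizers of $P$.

The general theory is discouraging. Recognizing a local minimizer of a quadratic program is $\mathcal{NP}$-hard [8]. Pardalos and Vavasis [11] pointed out that one might still be able to find some other, easily verified, local minimizer. Ahmadi and Zhang [1] ruled this out unless $\mathcal P=\mathcal{NP}$, even for pseudo-polynomial algorithms. Prokopyev and Ralphs [13] proved that finding a local optimum is also $\mathcal{NP}$-hard for bilevel linear programs, a class that contains the minimization of $\gamma$. A known exception, where the local problem is easy and the global one is hard, is the concave knapsack problem of Moré and Vavasis [7].

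We show that $P$ realizes the possibility that Pardalos and Vavasis described.

- A local minimizer can be found in time polynomial in the input size and the maximum flow value, hence in polynomial time for unit capacities (Theorem 2.8).
- Recognizing a local minimizer is co$\mathcal{NP}$-complete, even for an integral flow and unit capacities (Theorem 3.4).
- For each fixed rational $\varepsilon>0$, finding a local minimizer on $\Xi_{\max}$ of
$$f_\varepsilon(\xi)=\|\xi\|+\varepsilon\sum_{e\in E}\xi(e)$$
is $\mathcal{NP}$-hard for unit capacities (Theorem 3.4). For capacities in binary it is as hard as global minimization (Theorem 3.5).

The first two statements are consistent because the algorithm does not test the flow it is given. It moves to a nearby maximal flow of the same value at which the test is easy.

## 2 Local Method for the Problem

An edge $e$ is *saturated* by $\xi$ if $\xi(e)=c(e)$, and *open* otherwise. A cut $(X,\overline X)$ has $s\in X$ and $t\in\overline X$. It is saturated if every edge from $X$ to $\overline X$ is saturated.

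**Lemma 2.1** *A flow $\xi\in\Xi$ is maximal if and only if there is no $s$-$t$ path of open edges, and this holds if and only if $\xi$ saturates a cut.*

Proof: If $\xi\le\eta\in\Xi$ and $\eta\ne\xi$, then $\eta-\xi$ is a positive combination of $s$-$t$ paths, because $G$ is acyclic. These paths are open. Conversely, $\xi$ can be increased along any open $s$-$t$ path. If there is no such path, the nodes reachable from $s$ by open edges define a saturated cut. A saturated cut meets every $s$-$t$ path. □

Two flows in $\Xi$ are *compatible* if they saturate a common cut. Equivalently, their average is maximal.

**Lemma 2.2** *Let $f$ be linear. A maximal flow $\xi$ is a local minimizer of $f$ on $\Xi_{\max}$ if and only if $f(\eta)\ge f(\xi)$ for every $\eta$ compatible with $\xi$.*

Proof: The segment from $\xi$ to a compatible flow lies in $\Xi_{\max}$, which gives necessity. An edge that is open for $\xi$ is open for all flows near $\xi$. Hence every maximal flow near $\xi$ is compatible with $\xi$, which gives sufficiency. □

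The next lemma lets us speak of a local minimizer of $P$ without naming the formulation.

**Lemma 2.3** *For a maximal flow $\xi$ the following are equivalent:*

*(i) $\xi$ is a local minimizer of $\|\cdot\|$ on $\Xi_{\max}$;*

*(ii) $\xi$ is a local minimizer of $\gamma$ on $\Xi$;*

*(iii) $\xi$ is a local minimizer of $\gamma$ on $L$.*

Proof: We have $\Xi_{\max}\subseteq\Xi\subseteq L$, and $\gamma=\|\cdot\|$ on $\Xi_{\max}$. So (iii) implies (ii), and (ii) implies (i).

By the max-flow min-cut theorem with lower bounds [2], for $l\in L$,

$$\gamma(l)=\min_X g_X(l),\qquad g_X(l)=c(X,\overline X)-l(\overline X,X).$$

If $\xi$ does not saturate $(X,\overline X)$, then $g_X(\xi)>\|\xi\|$, and so $g_X(l)>\|\xi\|$ for all $l$ near $\xi$. Suppose (iii) fails, and take $l\in L$ near $\xi$ with $\gamma(l)<\|\xi\|$. A cut $(X,\overline X)$ attaining $\gamma(l)$ is then saturated by $\xi$. A flow $\eta\ge l$ of value $\gamma(l)=g_X(l)$ saturates this cut too. By Lemma 2.2, (i) fails. □

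### 2.1 Routes at a Maximal Flow

Fix a maximal flow $\xi$. The digraph $D(\xi)$ on $V$ has

- a *lowering* arc from $\partial^+e$ to $\partial^-e$ for each edge $e$ with $\xi(e)>0$;
- a *raising* arc from $\partial^-e$ to $\partial^+e$ for each open edge $e$.

To *push* $\delta$ along a walk of $D(\xi)$ is to lower or raise the corresponding edge by $\delta$ at each step. The lowering arc of a saturated edge is *critical*, and we identify it with that edge. All other arcs are *free*.

Write $x\Rightarrow y$ if $G$ has a path of open edges from $x$ to $y$. Write $x\leadsto y$ if $D(\xi)$ has a path of free arcs from $x$ to $y$. Paths of length zero count in both cases. The raising arcs give

$$x\Rightarrow y\quad\text{implies}\quad y\leadsto x. \tag{2.1}$$

A set $K$ of saturated edges is *safe* if no $s$-$t$ path consists of open edges and edges of $K$. The empty set is safe, and so is every subset of a safe set.

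**Lemma 2.4** *Let $W$ be a closed walk or an $s$-$t$ walk of $D(\xi)$, of length $|W|$, whose critical arcs form a safe set $K$. Let $\mu$ be the least positive number among all $\xi(e)$ and $c(e)-\xi(e)$. Pushing $\delta$ along $W$, where $0<\delta<\mu/|W|$, gives a maximal flow whose open edges are those of $\xi$ together with $K$. Its value is $\|\xi\|$ if $W$ is closed, and $\|\xi\|-\delta$ otherwise.*

Proof: A step from $x$ to $y$ decreases the net outflow of $x$ by $\delta$ and increases that of $y$ by $\delta$. This gives conservation and the stated value. Each edge changes by less than $\mu$, empty edges are only raised, and saturated edges are only lowered. Hence the new flow is feasible and has the stated open edges. It is maximal because $K$ is safe. □

For a sequence $(e_1,\dots,e_r)$ of saturated edges, with $r\ge0$ and repetitions allowed, put

$$\alpha_i=\partial^+e_i,\qquad \omega_i=\partial^-e_i,\qquad \omega_0=s,\qquad \alpha_{r+1}=t.$$

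The sequence is a *route* if $\omega_{i-1}\leadsto\alpha_i$ for $i=1,\dots,r+1$. Thus a route lists the critical arcs of an $s$-$t$ walk of $D(\xi)$. It is *safe* if its set of edges is safe.

**Lemma 2.5** *The flow $\xi$ fails to be a local minimizer of $P$ if and only if there is a safe route. In that case there is a safe route that comes from a simple $s$-$t$ path of $D(\xi)$.*

Proof: A safe route gives better maximal flows arbitrarily near $\xi$, by Lemma 2.4. Conversely, suppose that $\|\eta\|<\|\xi\|$ and that $\xi$ and $\eta$ saturate a common cut. The numbers $|\xi(e)-\eta(e)|$ define an $s$-$t$ flow of positive value in $D(\xi)$, whose support contains a simple $s$-$t$ path. The critical arcs of this path are open for $\eta$, so none of them is a forward edge of the common cut. They therefore form a safe set. □

We shall see that deciding whether a safe route exists is $\mathcal{NP}$-complete. We therefore consider just one way in which a route can be unsafe. A route is *shorted* if, for some $k\in\{0,\dots,r\}$,

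$$\omega_{i-1}\Rightarrow\alpha_i\quad(i=1,\dots,k)\qquad\text{and}\qquad\omega_k\Rightarrow t. \tag{2.2}$$

A shorted route is not safe. The next lemma is the key step. It says that if a route is unsafe in any other way, then we can open more edges without changing the value.

**Lemma 2.6** *Given a route that is neither safe nor shorted, one can find in polynomial time a closed walk of $D(\xi)$ whose critical arcs form a nonempty safe set.*

Proof: Let $k\ge1$ be the least index such that $\{e_1,\dots,e_k\}$ is not safe. Take an $s$-$t$ path consisting of open edges and edges of this set. By the choice of $k$, the path uses $e_k$, and $e_k\notin\{e_1,\dots,e_{k-1}\}$.

List the saturated edges of the path in order as $e_{\pi_1},\dots,e_{\pi_q}$, with all $\pi_h\le k$, and put $\pi_0=0$. Then $k$ occurs among the $\pi_h$, and

$$\omega_{\pi_{h-1}}\Rightarrow\alpha_{\pi_h}\quad(h=1,\dots,q),\qquad \omega_{\pi_q}\Rightarrow t.$$

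Suppose that $\pi_h\le\pi_{h-1}+1$ for every $h$. For each $i\in\{1,\dots,k\}$, the first term of $\pi_0,\pi_1,\dots$ that is at least $i$ then equals $i$ and is preceded by $i-1$. Hence $\omega_{i-1}\Rightarrow\alpha_i$ for all $i\le k$. Thus (2.2) holds with $\pi_q$ in place of $k$, and the route is shorted, contrary to assumption.

So for some $h$ the indices $i=\pi_{h-1}$ and $j=\pi_h$ satisfy $i+2\le j\le k$ and $\omega_i\Rightarrow\alpha_j$. Follow the route from $\omega_i$ to $\alpha_j$, and return to $\omega_i$ by free arcs, using (2.1). The critical arcs of this closed walk are $e_{i+1},\dots,e_{j-1}$. They form a nonempty subset of the safe set $\{e_1,\dots,e_{k-1}\}$. All the steps are reachability computations. □

**Lemma 2.7** *In polynomial time one can find a route with $r\le2m$ that is not shorted, or determine that every route is shorted.*

Proof: Form a digraph of states. Each state has a *position* in $V$ and a *flag* in $\{0,1\}$. The initial state has position $s$ and flag 1. For each saturated edge $e$ there are states $(e,0)$ and $(e,1)$, with position $\partial^-e$ and the indicated flag.

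A state with position $x$ and flag $\phi$ has an arc to $(e,\phi')$ if $x\leadsto\partial^+e$. Here $\phi'=1$ exactly when $\phi=1$ and $x\Rightarrow\partial^+e$. Thus the flag records whether the first part of (2.2) has held so far.

Delete every state with flag 1 whose position $x$ satisfies $x\Rightarrow t$. The initial state survives because $\xi$ is maximal. Routes that are not shorted correspond exactly to walks from the initial state to a state whose position $x$ satisfies $x\leadsto t$. Breadth-first search over the at most $2m+1$ states finds such a walk if one exists. □

### 2.2 Descent Algorithm over $\Xi_{\max}$

The algorithm looks for a route that is not shorted. If there is none, the current flow is a local minimizer. If the route found is safe, the algorithm descends. Otherwise it opens more edges at constant value and looks again.

**Algorithm**

**Step 0:** Let $\xi$ be an integral maximal flow, for instance an integral maximum flow.

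**Step 1:** Search for a route that is not shorted, by Lemma 2.7. If there is none, output $\xi$ and stop. If the route found is safe, go to Step 3.

**Step 2:** Find a closed walk by Lemma 2.6, and push a small amount along it as in Lemma 2.4. Go to Step 1.

**Step 3:** Let $X$ be the set of nodes reachable from $s$ by open edges and edges of the route. Replace $\xi$ by an integral flow of least value among the flows in $\Xi$ that saturate $(X,\overline X)$. Go to Step 1.

**Theorem 2.8** *Let $N$ be an acyclic network with integer capacities.*

*(i) Given a rational maximal flow $\xi$ and a rational $\rho>0$, one can find in polynomial time a maximal flow $\xi'$ with $\|\xi'\|=\|\xi\|$ and $\max_e|\xi'(e)-\xi(e)|\le\rho$, and decide whether $\xi'$ is a local minimizer of $P$.*

*(ii) Started from an integral maximal flow of value $v$, the Algorithm outputs a local minimizer of $P$ of value at most $v$. Its running time is at most $v+1$ times a polynomial in the input size. In particular, it is polynomial for unit capacities.*

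Proof: (i) Run Steps 1 and 2 from $\xi$. By Lemma 2.4, Step 2 preserves maximality and the value, and it strictly reduces the set of saturated edges. So it is executed at most $m$ times.

Fix an integer $R\ge\max\{2,m/\rho\}$. When the current flow has common denominator $Q$, push $\delta=1/(QR|W|)$ along the walk $W$. This is allowed since $\mu\ge1/Q$. Each push changes each entry by at most $\rho/m$ and multiplies the denominator by $R|W|$. All numbers therefore keep polynomial length.

At the last flow $\xi'$, either every route is shorted or we hold a safe route. By Lemma 2.5, $\xi'$ is a local minimizer in the first case and is not one in the second.

(ii) Consider Step 3. Since the route is safe, $t\notin X$. The edges from $X$ to $\overline X$ are saturated and do not belong to the route. Pushing a small amount along the route therefore keeps this cut saturated and lowers the value.

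Finding the least value is a minimum flow problem with integral bounds. It has an integral optimal solution, computable in polynomial time [2], and that solution is maximal by Lemma 2.1. The current value is always an integer, so Step 3 lowers it by at least 1. Hence Step 3 is executed at most $v$ times. Part (i), with $\rho=1$, bounds the work between consecutive executions and shows that the output is a local minimizer. □

For capacities in binary, the argument of Johnson, Papadimitriou and Yannakakis [5] now applies.

**Corollary 2.9** *Finding a local minimizer of $P$ in an acyclic network with capacities in binary is not $\mathcal{NP}$-hard, even under Turing reductions, unless $\mathcal{NP}=\mathrm{co}\mathcal{NP}$.*

Proof: Call a maximal flow *certified* if every route is shorted. A certified flow is a local minimizer, and it can be checked in polynomial time by Lemma 2.7. The output of the Algorithm is certified. It has polynomial length, since it arises from an integral flow by at most $m$ pushes.

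Suppose a polynomial-time algorithm decides satisfiability whenever its calls to a subroutine are answered by local minimizers. A nondeterministic machine can guess and check a certified answer to each call. Then unsatisfiability is in $\mathcal{NP}$. □

## 3 Maximal Flows with Conflicts

Our hardness results use flows in which certain pairs of arcs may not both be used, as studied by Pferschy and Schauer [12].

A *conflict network* $H$ is an acyclic digraph with source $\sigma$, sink $\tau$ and positive integer capacities $u$, in which every arc lies on a $\sigma$-$\tau$ path. It comes with the following data:

- a set $A_0$ of *taxed* arcs;
- disjoint arc sets $A_1$ and $A_2$, containing no arc that enters $\tau$;
- a set $C\subseteq A_1\times A_2$ of *conflicts*.

We require that

$$\text{for }(a,a')\in C,\text{ every path from }\sigma\text{ to }\partial^+a'\text{ contains }\partial^-a. \tag{3.1}$$

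A feasible flow $y$ in $H$ is *admissible* if its support contains no conflict.

We encode $H$ in an ordinary network $N_H$. Its nodes are $s$, $t$, the nodes $v\ne\tau$ of $H$, and three nodes $w_a,p_a,q_a$ for each arc $a$. We identify $\tau$ with $t$. Put $U=\sum_a u(a)$ and $d(\sigma)=U$. For the other nodes $v\neq\tau$, let $d(v)$ be the total capacity entering $v$ in $H$.

The table lists the edges of $N_H$. Its last column defines a flow $\xi_y$ for each feasible flow $y$ in $H$.

| kind | edges | capacity | $\xi_y$ |
|---|---|---|---|
| forced | $(s,w_a)$ | $u(a)$ | $u(a)$ |
| forced | $(v,t)$ | $d(v)$ | $d(v)$ |
| gate of $a$ | $(p_a,q_a)$ | $u(a)$ | $u(a)-y(a)$ |
| plain | $(s,\sigma)$ | $U+1$ | $U-\Vert y\Vert$ |
| plain | $(w_a,\partial^+a)$ | $U+1$ | $y(a)$ |
| plain | $(w_a,p_a)$, $(q_a,\partial^-a)$ | $U+1$ | $u(a)-y(a)$ |
| side | $(s,v)$ for $v\ne\sigma$, and $(w_a,t)$ | $U+1$ | $0$ |
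| side | $(s,p_a)$ for $a\in A_1$, and $(q_a,t)$ for $a\in A_2$ | $U+1$ | $0$ |
| side | $(q_a,p_{a'})$ for $(a,a')\in C$ | $U+1$ | $0$ |

Conservation of $\xi_y$ follows from that of $y$, and $\|\xi_y\|=2U-\|y\|$. We write $\xi_0$ for the case $y=0$.

Fix an integer $\Lambda\ge7$, and assign heights as follows:

- $h(s)=0$ and $h(w_a)=1$;
- $h(p_a)=2$ and $h(q_a)=3$ for $a\notin A_2$;
- $h(p_a)=4$ and $h(q_a)=5$ for $a\in A_2$;
- $h(v)=6$ and $h(t)=\Lambda$.

Every edge increases the height, so $N_H$ is acyclic.

**Lemma 3.1** *A feasible flow of $N_H$ is maximal if and only if it saturates every forced edge and at least one of the two gates of every conflict.*

Proof: By conservation, the flow on a plain or side edge is at most some $u(a)$ or $d(v)$. These edges are therefore always open. The paths

$$s,w_a,t;\qquad s,v,t;\qquad s,p_a,q_a,p_{a'},q_{a'},t\quad((a,a')\in C)$$

show that the condition is necessary. Every $s$-$t$ path without a forced edge is of the third form, so it is also sufficient. □

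The gate of $a$ is open for $\xi_y$ exactly when $y(a)>0$. Hence $\xi_y$ is maximal if and only if $y$ is admissible. Likewise, $\xi_y$ and $\xi_{y'}$ are compatible if and only if the union of the supports of $y$ and $y'$ contains no conflict.

**Lemma 3.2** *For every maximal flow $\xi$ of $N_H$ there is an admissible $y$ such that $\xi_y$ is compatible with $\xi$, $\|\xi_y\|\le\|\xi\|$, and $y(a)\le\xi(w_a,\partial^+a)$ for all $a$.*

Proof: If $\|\xi\|\ge\|\xi_0\|$, take $y=0$. Assume that $\|\xi\|<\|\xi_0\|$.

The flows $\xi$ and $\xi_0$ agree on the forced edges. We have $\xi\ge\xi_0$ on the side edges and on the edges $(w_a,\partial^+a)$, and $\xi\le\xi_0$ on all remaining edges. So $|\xi-\xi_0|$ is an $s$-$t$ flow in $D(\xi_0)$ of value $\|\xi_0\|-\|\xi\|$. It uses only the arcs

$$s\to\sigma,\qquad \partial^+a\to w_a\to p_a\to q_a\to\partial^-a,$$

and reversed side edges. Decompose it into simple $s$-$t$ paths and cycles, and discard the cycles.

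We claim that no simple $s$-$t$ path uses a reversed side edge. It cannot enter $s$ or leave $t$, so only the arcs $p_{a'}\to q_a$ with $(a,a')\in C$ are in question. Before the first such arc, the path traces a path of $H$ from $\sigma$ to $\partial^+a'$. By (3.1), it has visited $\partial^-a$. But the only available arc leaving $q_a$ goes to $\partial^-a$, a contradiction.

The paths thus define a flow $y$ in $H$ with $\|\xi_y\|=\|\xi\|$ and

$$y(a)\le\xi(w_a,\partial^+a),\qquad y(a)\le u(a)-\xi(p_a,q_a).$$

By the second inequality, $\xi_y$ saturates every gate that $\xi$ saturates. Lemma 3.1 shows that $y$ is admissible and that the two flows are compatible. □

To treat $f_\varepsilon$, let $E_0$ consist of the side edges and the edges $(w_a,\partial^+a)$ with $a\in A_0$. Obtain $N'_H$ by subdividing each edge $(x,x')$ into $h(x')-h(x)$ edges, plus one more if it lies in $E_0$. Subdivision changes neither the flows nor their maximality. The sum of the edge flows in $N'_H$ is $\Lambda\|\xi\|+\xi(E_0)$, where $\xi(E_0)$ is summed in $N_H$. Hence

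$$f_\varepsilon(\xi)=(1+\varepsilon\Lambda)\bigl(\|\xi\|+\theta\,\xi(E_0)\bigr),\qquad \theta=\frac{\varepsilon}{1+\varepsilon\Lambda}\in(0,1/\Lambda). \tag{3.2}$$

The *profit* of $y$ is $\|y\|-\theta\,y(A_0)$. An admissible $y$ is *stable* if there is no feasible $y'$ of larger profit such that the union of the two supports contains no conflict.

**Lemma 3.3** *For $\varepsilon>0$, every local minimizer of $f_\varepsilon$ on the maximal flows of $N'_H$ is $\xi_y$ for a stable $y$.*

Proof: Let $\xi$ be a local minimizer. If it is positive on a side edge, the flow given by Lemma 3.2 has $\xi_y(E_0)<\xi(E_0)$. Then $f_\varepsilon(\xi_y)<f_\varepsilon(\xi)$ by (3.2), contradicting Lemma 2.2.

So $\xi$ vanishes on the side edges. It saturates the forced edges, and conservation gives $\xi=\xi_y$ with $y(a)=\xi(w_a,\partial^+a)$. Finally, $f_\varepsilon(\xi_y)$ is $1+\varepsilon\Lambda$ times the difference between $2U$ and the profit of $y$. Stability follows from Lemma 2.2. □

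### 3.1 Networks with Unit Capacities

We use the reduction of Gabow, Maheshwari and Osterweil [3] for paths with forbidden pairs, in the following form. Let $\psi$ be a conjunction of nonempty clauses in the variables $x_1,\dots,x_n$. The *chain* of $\psi$ is a series of bundles of parallel arcs.

- First, each variable $x_k$ has a bundle of two arcs in $A_1$, labelled $x_k$ and $\neg x_k$.
- Then each clause has a bundle with one arc in $A_2$ for each of its literals.

A variable arc conflicts with every clause arc of the chain that has the opposite label. These conflicts satisfy (3.1). The assignments read from conflict-free paths through the chain are exactly those that satisfy $\psi$.

**Theorem 3.4** *The following hold for acyclic networks with unit capacities.*

*(i) Deciding whether a given integral maximal flow is a local minimizer of $P$ is co$\mathcal{NP}$-complete.*

*(ii) For each fixed rational $\varepsilon>0$, finding a local minimizer of $f_\varepsilon$ on $\Xi_{\max}$ is $\mathcal{NP}$-hard.*

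Proof: Let $H$ be the chain of $\psi$ followed by one arc into $\tau$. Give all arcs capacity 1, and take $A_0=\emptyset$ and $\Lambda=7$. A nonzero admissible flow exists if and only if $\psi$ is satisfiable.

(i) If $y\ne0$ is admissible, then $\xi_y$ is compatible with $\xi_0$ and has smaller value. If there is no such $y$, Lemma 3.2 shows that $\xi_0$ is a global minimizer. So $\xi_0$ is a local minimizer if and only if $\psi$ is unsatisfiable. Membership in co$\mathcal{NP}$ follows from Lemma 2.5.

(ii) If $\psi$ is satisfiable, $y=0$ is not stable. By Lemma 3.3, a local minimizer in $N'_H$ has value less than $2U$ if and only if $\psi$ is satisfiable.

It remains to make all capacities 1. They are at most $U+1$, so we may replace each edge by that many unit edges in parallel as its capacity prescribes. Summing over parallel edges maps the new feasible flows onto the old ones. It preserves the value, $f_\varepsilon$, maximality and compatibility. By Lemma 2.2, a flow is a local minimizer if and only if its image is one. The flow $\xi_0$ has an integral preimage. □

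Theorem 2.8 applies to these same networks. The difference is that when $\varepsilon=0$, Step 2 can send flow over side edges at no cost. This may open the gates of wrongly chosen literals and block every descent, even though $\psi$ is satisfiable.

### 3.2 Networks with Capacities in Binary

Let $\beta(\psi)\in\{0,1\}^n$ be the lexicographically greatest satisfying assignment of $\psi$, or $0$ if there is none. Krentel [6] proved that $\beta$ is complete for $\mathrm{FP}^{\mathcal{NP}}$, the class of functions computable in polynomial time with an $\mathcal{NP}$ oracle. That is, every such function can be computed in polynomial time with one evaluation of $\beta$.

**Theorem 3.5** *Fix a rational $\varepsilon>0$. From $\psi$ one can construct in polynomial time an acyclic network, with capacities in binary, in which every local minimizer of $f_\varepsilon$ on $\Xi_{\max}$ is global and has a flow value from which $\beta(\psi)$ can be computed in polynomial time. Consequently, finding a local minimizer of $f_\varepsilon$ is $\mathrm{FP}^{\mathcal{NP}}$-complete.*

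Proof: Put $\beta=\beta(\psi)$, $W_j=3^{n-j}$ and

$$\psi_j=\psi\wedge x_j\wedge\bigwedge_{i<j}(x_i\vee o_i).$$

The $o_i$ are extra labels for clause arcs, and they have no variable bundles. The network $H$ has nodes $v_1=\sigma,v_2,\dots,v_{n+1}$ and $\tau$. Its *level* $j$, for $j=1,\dots,n$, consists of

- a *bypass* arc from $v_j$ to $v_{j+1}$, of capacity $W_j$;
- a *signal branch*, which is a chain of $\psi_j$ starting at $v_j$, followed by an arc $g_j\in A_1$ into $v_{j+1}$;
- an *exit branch*, which is a chain of $\psi_j$ starting at $v_{j+1}$, followed by an arc into $\tau$.

All arcs of the two branches have capacity $2W_j$. Besides the conflicts within chains, $g_i$ conflicts with every arc labelled $o_i$. Such arcs lie on levels above $i$, which can be reached only through $v_{i+1}$, so (3.1) holds. The bypass arcs and the arcs $g_j$ are taxed. Take $\Lambda=n+7$, so that $n\theta<1$.

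Let $y$ be stable, and let $z_j$ be its flow on the $j$th exit branch. Its profit is $\sum_j(1-j\theta)z_j$. The flow passing from $v_j$ to $v_{j+1}$ is

$$F_j=\sum_{k\ge j}z_k<3W_j,$$

and we put $F_{n+1}=0$. We prove by induction on $j$ that

$$z_j=2W_j\beta_j,\qquad\text{and}\qquad y(g_j)>0\ \text{ if and only if }\ \beta_j=1. \tag{3.3}$$

Assume (3.3) for all $i<j$.

*Case $\beta_j=0$.* Suppose a branch of level $j$ carries flow. A path through it in the support of $y$ gives a satisfying assignment $x$ with $x_j=1$. If $i<j$ and $\beta_i=1$, then $y(g_i)>0$, so the path avoids $o_i$ and $x_i=1$. Thus $x$ is lexicographically greater than $\beta$, which is impossible. Neither branch carries flow, and (3.3) holds.

*Case $\beta_j=1$.* Choose a path through each branch of level $j$. If the branch carries flow, choose a path in the support of $y$. Otherwise choose a path for the assignment $\beta$, using the arc $o_i$ only when $\beta_i=0$. By induction, adding these two paths to the support creates no conflict, except possibly between $g_j$ and arcs labelled $o_j$.

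There is also a path from $\sigma$ to $v_j$ that has spare capacity and uses only bypass arcs and arcs in the support of $y$. To see this, let $i<j$. If $\beta_i=0$, then $F_i=F_{i+1}<W_i$, so the bypass has spare capacity. If $\beta_i=1$, the signal branch carries flow and $F_i<W_i+2W_i$. Then either the bypass or a path in the support of that branch has spare capacity.

Suppose that $z_j<2W_j$. If $F_{j+1}>0$, we can divert a little flow at $v_{j+1}$ from a later exit to the chosen path of the $j$th exit. This raises the profit and contradicts stability.

So $F_{j+1}=0$. No level above $j$ carries flow, and in particular no arc labelled $o_j$ does. Also $F_j=z_j<2W_j$, so both chosen paths have spare capacity. We can therefore send more flow from $\sigma$ to $v_j$ and on through the two chosen paths. This again raises the profit without conflict, a contradiction.

Hence $z_j=2W_j$. This exceeds the capacity of the bypass, so $y(g_j)>0$, and (3.3) is proved.

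By Lemma 3.3 and (3.3), all local minimizers in $N'_H$ have the same value of $f_\varepsilon$. A global minimizer is among them, so all are global. Their flow value is

$$2U-2\sum_{j=1}^n3^{n-j}\beta_j,$$

from which $\beta$ is read off in base 3.

For membership in $\mathrm{FP}^{\mathcal{NP}}$, note that in any network $\Xi_{\max}$ is a union of faces of the integral polytope $\Xi$, by Lemma 2.1. An integral global minimizer therefore exists, and binary search with an $\mathcal{NP}$ oracle finds one. □

## 4 Minimum Maximal Matching Problem

The hardness proof in [14] uses the unit-capacity network of a bipartite graph, whose integral maximal flows correspond to the maximal matchings [14, Lemmas 3.1 and 3.2]. On these networks the difficulty of Theorem 3.4(i) does not arise. Let $V(M)$ be the set of nodes covered by a matching $M$.

**Theorem 4.1** *In a bipartite graph, the flow of a maximal matching $M$ is a local minimizer of $P$ if and only if no maximal matching $M'$ has $V(M')\subsetneq V(M)$. This can be tested in polynomial time, and such an $M$ can be found in polynomial time.*

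Proof: Suppose $M'$ exists. The edges joining $V(M')$ to $s$ and $t$ meet every $s$-$t$ path and are saturated by both flows. So the flows are compatible, and Lemma 2.2 applies.

Conversely, suppose the flow of $M$ is not a local minimizer. Lemma 2.5 gives a simple $s$-$t$ path with a safe set of critical arcs. Between $s$ and $t$ this is an alternating path that begins and ends with edges of $M$. Let $x$ and $x'$ be its ends. Pushing one unit along the path gives a matching $M'$ with $V(M')=V(M)\setminus\{x,x'\}$. Only edges of the safe set become open, so $M'$ is maximal.

It therefore suffices to check, for each pair $x,x'\in V(M)$, whether $V(M)\setminus\{x,x'\}$ is a vertex cover that induces a graph with a perfect matching. If so, replace $M$ by that matching and repeat. There are at most $|M|$ replacements. □

## 5 Conclusion

In acyclic networks with unit capacities, a local minimizer of the minimum maximal flow problem can be found in polynomial time, although recognizing one is co$\mathcal{NP}$-complete. The method works because moving flow around a cycle leaves the flow value unchanged. An arbitrarily small charge on the edge flows removes this freedom and makes the search $\mathcal{NP}$-hard.

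Two questions remain unanswered. First, for capacities in binary our algorithm is only pseudo-polynomial. Corollary 2.9 is evidence against $\mathcal{NP}$-hardness, but we have no polynomial algorithm. Second, the output may be fractional. Outside the matching networks of Section 4, we do not know how hard it is to find an integral local minimizer, even for unit capacities. The same questions can be asked for Iri's uncontrollable flows in networks with cycles.

## References

[1] Ahmadi, A.A. and J. Zhang, "On the complexity of finding a local minimizer of a quadratic function over a polytope", *Mathematical Programming* **195** (2022), 783-792.

[2] Ahuja, R.K., T.L. Magnanti and J.B. Orlin, *Network Flows: Theory, Algorithms, and Applications*, Prentice-Hall, 1993, Chapter 6.

[3] Gabow, H.N., S.N. Maheshwari and L.J. Osterweil, "On two problems in the generation of program test paths", *IEEE Transactions on Software Engineering* **2** (1976), 227-231.

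[4] Iri, M., "An essay in the theory of uncontrollable flows and congestion", Technical Report TRISE 94-03, Chuo University (1994).

[5] Johnson, D.S., C.H. Papadimitriou and M. Yannakakis, "How easy is local search?", *Journal of Computer and System Sciences* **37** (1988), 79-100.

[6] Krentel, M.W., "The complexity of optimization problems", *Journal of Computer and System Sciences* **36** (1988), 490-509.

[7] Moré, J.J. and S.A. Vavasis, "On the solution of concave knapsack problems", *Mathematical Programming* **49** (1990), 397-411.

[8] Murty, K.G. and S.N. Kabadi, "Some NP-complete problems in quadratic and nonlinear programming", *Mathematical Programming* **39** (1987), 117-129.

[9] Muu, L.D. and L.Q. Thuy, "On DC optimization algorithms for solving minmax flow problems", *Mathematical Methods of Operations Research* **80** (2014), 83-97.

[10] Pardalos, P.M. and G. Schnitger, "Checking local optimality in constrained quadratic programming is NP-hard", *Operations Research Letters* **7** (1988), 33-35. (An independent proof of the recognition result cited from [8].)

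[11] Pardalos, P.M. and S.A. Vavasis, "Open questions in complexity theory for numerical optimization", *Mathematical Programming* **57** (1992), 337-339.

[12] Pferschy, U. and J. Schauer, "The maximum flow problem with disjunctive constraints", *Journal of Combinatorial Optimization* **26** (2013), 109-119.

[13] Prokopyev, O.A. and T.K. Ralphs, "On the complexity of finding locally optimal solutions in bilevel linear optimization", *Operations Research*, doi:10.1287/opre.2024.1411.

[14] Shi, J. and Y. Yamamoto, "A global optimization method for minimum maximal flow problem", No. 658, Institute of Socio-Economic Planning, University of Tsukuba (1996).

[15] Shigeno, M., I. Takahashi and Y. Yamamoto, "Minimum maximal flow problem: an optimization over the efficient set", *Journal of Global Optimization* **25** (2003), 425-443.
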